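\documentclass[12pt]{amsart}
\usepackage{amsmath,amssymb}

\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[thm]{Definition}
\newtheorem{rem}[thm]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\B}{\mathbb{B}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\sym}{\mathcal{S}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\mom}{\mathrm{mom}}
\newcommand{\sos}{\mathrm{sos}}
\newcommand{\cp}{\mathrm{cp}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\He}{He}

\title[Containment of random spectrahedra]{Near-optimality of the semidefinite hierarchy for containment of random spectrahedra}
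\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Kellner, Theobald, and Trabandt gave semidefinite hierarchies which certify that one spectrahedron lies in another, and found that low orders work well on small random instances. We study high dimensions. For two independent Gaussian pencils of size $3n$ in $n$ variables, the following holds with high probability. Containment is true after scaling the inner spectrahedron by a constant factor. The complete positivity criterion certifies only a factor of order $n^{-1/2}$. At order $t\le n$ the hierarchies certify a factor of order $(t/n)^{1/4}$, up to the fourth root of a logarithm. Every sufficient criterion whose accepted outer pencils form a spectrahedral shadow of size $D$ certifies at most $O((\log D/n)^{1/4})$. In particular, a constant factor requires size $2^{\Omega(n)}$.

The lower bound needs no complexity assumption. It comes from a general inequality for spectrahedral shadows, proved by following a Hankel matrix along a Brownian path. The inequality also gives exponential lower bounds for constant-factor semidefinite approximations of positive maps and for exact lifts of the correlation polytope.
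\end{abstract}

\maketitle

\section{Introduction}

Deciding whether one convex set lies in another is a basic task of computational convexity. We consider it for the feasible sets of semidefinite programs. Write $\sym_k$ for the space of real symmetric $k\times k$-matrices. A \emph{monic pencil} $A(x)=I_k+\sum_{p=1}^n x_pA_p$ with $A_p\in\sym_k$ defines the \emph{spectrahedron}
\[
  S_A\ =\ \{x\in\R^n : A(x)\succeq0\}.
\]
Given a second monic pencil $B(x)$ of size $l$, one asks whether $S_A\subseteq S_B$. A quantitative form of the question asks for the number
\[
  \nu^*\ =\ \sup\{\nu\ge0 : \nu S_A\subseteq S_B\}.
\]

The problem is co-NP-hard \cite{BTN,KTT13}, so one relies on sufficient criteria. Helton, Klep, and McCullough \cite{HKM} derived a semidefinite criterion from complete positivity, extending the matrix cube relaxation of Ben-Tal and Nemirovski \cite{BTN}. Its worst-case loss has been studied in depth \cite{BEKMN,FNT,HKMS}. Kellner, Theobald, and Trabandt \cite{KTT} strengthened it to a moment hierarchy and, building on \cite{SH}, to a matrix sum-of-squares hierarchy. On random pencils with $n\le4$ they observed nearly identical values for both hierarchies and all tested orders. They took this as evidence of good generic performance, and left open which hierarchy is better \cite[Section~5.2]{KTT}.

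This raises two questions. How much does a given order certify on a typical large instance? Could a different semidefinite program of the same size certify much more? We answer both for a dense Gaussian version of their experiment.

\medskip
\noindent
{\bf Main contributions.}
1. Let $A$ and $B$ be independent Gaussian pencils with $k\ge\max\{3n,\log l\}$. With high probability and up to absolute constants, $\nu^*$ equals $\min\{1,\sqrt{l/n}\}$, the complete positivity criterion reaches the scale $n^{-1/2}$, and both hierarchies reach at least $\min\{\nu^*,(t/n)^{1/4}\}$ at order $t\ge3$; see Theorem~\ref{thm:main}.

2. Consider any sufficient criterion whose accepted outer pencils form a spectrahedral shadow of size $D$. It may depend on $A$ in an arbitrary way. In the same model, it reaches at most the scale $O((\log D/n)^{1/4})$; see Theorems~\ref{thm:lower} and~\ref{thm:main}. For $k=l=3n$, the two hierarchies are therefore optimal for their size up to the fourth root of a logarithm. Reaching a small fixed fraction of $\nu^*$ then takes order $\Theta(n)$ and size $2^{\Theta(n)}$; see Corollary~\ref{cor:square}.

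3. The lower bound is a case of Theorem~\ref{thm:shadow}, which applies to spectrahedral shadows inside the polar of any finite set of unit vectors. Its hypothesis on this set is a moment bound for the inner product of two random elements.

4. Approximating the positive maps on $\sym_{2d}$ within a constant scaling factor requires size $2^{\Omega(d)}$. Every exact semidefinite lift of the correlation polytope on $n$ variables has size $2^{\Omega(n)}$; see Corollaries~\ref{cor:maps} and~\ref{cor:cor}.

\medskip

The geometry of random spectrahedra was studied in \cite{BKL}. Our estimate for the complete positivity criterion is close to known results on Gaussian operator spaces \cite{HT,Pisier}. The certificates of order $t$ adapt the spectral method for random tensors \cite{BGL,Hastings,HSS,KX,WEM}, where the exponent $1/4$ is familiar. The main novelty is the lower bound.

The closest lower bounds known to us are of three kinds. For the sum-of-squares hierarchy on random tensors, \cite{HKPRSS,PR} reach degree $n^{c\varepsilon}$ with a loss of $n^{\varepsilon}$ in the value; see also \cite{avg} for average-case degree bounds on the sphere. For arbitrary linear programs on random constraint satisfaction problems, there are the bounds of Brown-Cohen and Raghavendra \cite{BCR}. For arbitrary semidefinite programs, Lee, Raghavendra, and Steurer \cite{LRS} proved worst-case bounds, among them $2^{\Omega(n^{2/13})}$ for the correlation polytope.

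Like \cite{BCR,HKPRSS,PR}, we test certificates against a truncated likelihood ratio. This is the pseudo-calibration idea of \cite{BHKKMP}, and its link to inner products is explained in \cite{KWB}. The difficult step in that approach is positivity. We obtain it from a Gronwall estimate for a Hankel matrix which evolves by a truncated, unnormalized form of Eldan's stochastic localization \cite{Eldan}.

Section~\ref{sec:prelim} fixes the criteria and the random model. Section~\ref{sec:lower} proves the lower bound. The certificates are constructed in Section~\ref{sec:random}, and Section~\ref{sec:further} treats positive maps and the correlation polytope.

\section{Preliminaries}\label{sec:prelim}

The letters $c,C$ denote positive absolute constants which may change from line to line. We write $a\lesssim b$ for $a\le Cb$, and $a\asymp b$ for $a\lesssim b\lesssim a$. The Euclidean norm is $|\cdot|$, its unit ball is $\B$, and $K^\circ=\{u:\langle u,w\rangle\le1\text{ for all }w\in K\}$ is the polar of $K$. For a matrix or a tensor, $\|\cdot\|$ is the spectral norm, the maximum of the associated multilinear form over unit vectors. The Frobenius norm is $\|\cdot\|_F$, and $E_{ij}$ are the matrix units. If $X_-$ is the negative part of a symmetric matrix $X$, then $\|X_-\|_F$ is the distance from $X$ to the positive semidefinite cone. Finally, $\tilde A(x)=A(x)-I$.

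\subsection{Spectrahedral shadows}

A \emph{shadow of size $D$} is a set
\[
  \cC\ =\ \{w\in\R^N : (w,Q)\in\cL\text{ for some }Q\succeq0\},
\]
where $\cL$ is an affine subspace of $\R^N\times\sym_D$. Linear equations and free variables do not count towards the size. Affine images, preimages, and slices of $\cC$ are shadows of the same size. Sizes add under Minkowski sums, and $\B\subseteq\R^N$ has size $N+1$.

The next lemma combines the factorization theorem of \cite{GPT} with a rescaling as in \cite{BDP}.

\begin{lemma}\label{lem:factor}
Let $\cC$ be a nonempty shadow of size $D$.
\begin{enumerate}
\item The polar $\cC^\circ$ is a shadow of size $D+1$.
\item Let $V\subseteq\cC^\circ$ be finite and nonempty. There are positive semidefinite matrices $P(v)$ and $Q(w)$ and a point $\bar v\in\conv V$ such that, for all $v\in V$ and $w\in\cC$,
\[
 1-\langle w,v\rangle=\langle Q(w),P(v)\rangle,\quad
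 \tr P(v)\le D+1,\quad \tr Q(w)=1-\langle w,\bar v\rangle .
\]
\end{enumerate}
\end{lemma}

\begin{proof}
To (1): By convexity, the range of a feasible $Q$ of maximal rank contains the range of every feasible $Q$. Restricting to it, we may assume that some feasible $Q$ is positive definite. By strong duality, $v\in\cC^\circ$ if and only if there are $P\succeq0$ and $\lambda\ge0$ with $1-\langle w,v\rangle=\langle Q\oplus1,P\oplus\lambda\rangle$ for all $(w,Q)\in\cL$. This identity is an affine condition on $(v,P\oplus\lambda)$.

To (2): The same identity gives a factorization of size at most $D+1$. Compress all factors to the sum of the ranges of the $P(v)$. Let $\bar P=\sum_v\lambda_vP(v)$ be a convex combination of maximal determinant, and put $\bar v=\sum_v\lambda_vv$. Replace $P(v)$ by $\bar P^{-1/2}P(v)\bar P^{-1/2}$ and $Q(w)$ by $\bar P^{1/2}Q(w)\bar P^{1/2}$, so that $\bar P=I$. Maximality gives $\tr(P(v)-I)\le0$, and $\tr Q(w)=\langle Q(w),\bar P\rangle=1-\langle w,\bar v\rangle$.
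\end{proof}

\subsection{Semidefinite containment criteria}\label{sec:criteria}

\begin{definition}
Fix $A$ and $l$. A \emph{semidefinite criterion of size $D$} is a shadow $\cC\subseteq(\sym_l)^n$ of size $D$ with $0\in\cC$, such that $(B_1,\dots,B_n)\in\cC$ implies $S_A\subseteq S_B$. The scale it certifies for a pencil $B$ is
\[
  \nu_\cC\ =\ \sup\{\nu\ge0:(\nu B_1,\dots,\nu B_n)\in\cC\}\ \le\ \nu^*.
\]
\end{definition}

This covers every sufficient semidefinite feasibility test in which $B$ enters affinely, once it accepts the constant pencil $I_l$. We recall the examples from \cite{KTT}.

Let $\cQ_t(A)$ be the set of matrix polynomials, of any size, of the form
\[
  U_0(x)^TU_0(x)+\sum_{i\ge1}U_i(x)^TA(x)U_i(x),\qquad \deg U_i\le t .
\]
The \emph{sum-of-squares hierarchy} accepts $B$ at order $t$ if $B\in\cQ_t(A)$. Written with Gram matrices, this is a criterion of size $(k+1)l\binom{n+t}{t}$. Denote its scale by $\nu_\sos(t)$. Order zero is the \emph{complete positivity criterion}, and we put $\nu_\cp=\nu_\sos(0)$.

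The \emph{moment hierarchy} uses further variables $z\in\R^l$ and fixed radii $0<r_1\le r_2$. At order $t\ge2$ it accepts $B$ if $\Lambda(z^TB(x)z)\ge0$ for all linear functionals $\Lambda$ on the polynomials of degree at most $2t$ with $\Lambda(1)=1$ and
\[
  \Lambda(f^2)\ge0,\qquad
  \Lambda\big(u^T\diag(A(x),|z|^2-r_1^2,r_2^2-|z|^2)\,u\big)\ge0
\]
whenever $\deg f\le t$ and $\deg u\le t-1$. The accepted set is a slice of the polar of a shadow. By Lemma~\ref{lem:factor}, it is a criterion of size at most $(k+4)\binom{n+l+t}{t}$. Denote its scale by $\nu_\mom(t)$. Multiplying a certificate in $\cQ_t(A)$ by $z$ on both sides shows that
\begin{equation}\label{eq:compare}
  \nu_\sos(t)\ \le\ \nu_\mom(t+2).
\end{equation}

\subsection{Gaussian pencils}

A \emph{Gaussian pencil of size $d\ge2$} is a monic pencil whose coefficients $A_1,\dots,A_n$ have zero diagonal and independent $N(0,1/d)$ entries above the diagonal. The coefficients of the variables in \cite[Section~5.2]{KTT} have zero diagonal as well. We may write
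\begin{equation}\label{eq:ginibre}
  A_p=(Z_p-\diag Z_p)/\sqrt2,\qquad Z_p=G_p+G_p^T,
\end{equation}
where all entries of the $d\times d$-matrices $G_p$ are independent $N(0,1/d)$.

We use two standard facts; see \cite{DS,Ver}.
\begin{enumerate}
\item[(G1)] For $a\ge b$, the singular values of a standard Gaussian $a\times b$-matrix differ from $\sqrt a$ by at most $\sqrt b+u$, with probability at least $1-2e^{-u^2/2}$.
\item[(G2)] Let $T$ be a centered Gaussian multilinear form in at most four arguments whose dimensions sum to at most $b$. If its values on unit vectors have variance at most $\sigma^2$, then $\|T\|\lesssim\sigma\sqrt b$ with probability at least $1-e^{-b}$. This follows from a union bound over nets.
\end{enumerate}

\begin{lemma}\label{lem:gauss}
A Gaussian pencil $A$ of size $d$ has the following properties with probability at least $1-Ce^{-cd}$.
\begin{enumerate}
\item $\max_{|x|=1}\|\tilde A(x)\|\asymp1+\sqrt{n/d}$.
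\item $\|\sum_pA_p^2\|\lesssim n$ and $\sum_p\tr A_p^2\gtrsim nd$.
\item If $n\le d$, then $\Gamma=\big(\tr(A_pA_q)/(d-1)\big)_{p,q}$ is invertible and $\|\Gamma^{-1}-I\|\lesssim d^{-1/2}$.
\end{enumerate}
\end{lemma}

\begin{proof}
The upper bound in (1) is (G2). For the lower bound use the length of the first column of $A_1$ if $n\le d$, and the length of $((A_p)_{12})_{p}$ if $n>d$. For (2), apply (G1) to $[G_1\cdots G_n]$ and $[G_1^T\cdots G_n^T]$, and note that $\sum_p(\diag G_p)^2\preceq\diag\sum_pG_pG_p^T$. The trace is a multiple of a chi-square variable with $n\binom d2$ degrees of freedom. In (3), $\Gamma$ is the sample covariance matrix of $\binom d2$ standard Gaussian vectors in $\R^n$, so (G1) applies with $u=\sqrt d$.
\end{proof}

\section{A lower bound for all semidefinite criteria}\label{sec:lower}

We first prove a general statement about shadows. It is applied to containment in Subsection~\ref{sec:apply}.

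\subsection{Shadows inside a polar}

Let $V\subseteq\R^N$ be a finite nonempty set of unit vectors, and let $v,v'$ be independent and uniform on $V$. Suppose that, for an integer $h\ge1$ and a number $\kappa>0$,
\begin{equation}\label{eq:overlap}
  \E\,|\langle v,v'\rangle|^m\ \le\ (m/\kappa)^m\qquad(m=1,\dots,2h).
\end{equation}
Let $g$ be a standard Gaussian vector in $\R^N$.

\begin{thm}\label{thm:shadow}
Assume \eqref{eq:overlap}, and let $\cC$ be a shadow of size $D\le e^h$ with $0\in\cC\subseteq V^\circ$. Then
\[
  \Prob\big(\theta g\in\cC\text{ for some }\theta\ge C/\sqrt\kappa\,\big)\ \le\ 2e^{-c\kappa}.
\]
\end{thm}

For the proof, let $\He_m$ be the monic Hermite polynomials for the standard Gaussian measure. Put $s=\kappa/(8e^7)$ and
\[
  \mu_g(v)\ =\ \sum_{m=0}^{2h}\frac{s^{m/2}}{m!}\He_m(\langle g,v\rangle).
\]
This is a truncation of $\exp(\sqrt s\langle g,v\rangle-s/2)$. In our applications $s$ can be far larger than $h$, and then $\mu_g$ takes large values of both signs. Nevertheless, averaging against it nearly preserves positive semidefiniteness.

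\begin{prop}\label{prop:positive}
Assume \eqref{eq:overlap}. Let $P(v)$, $v\in V$, be fixed positive semidefinite matrices of a common size with $\tr P(v)\le1$. Then
\[
  \E_g\,\big\|\big(\E_v\,\mu_g(v)P(v)\big)_-\big\|_F^2\ \le\ e^{-6h}.
\]
\end{prop}

The proposition is proved in the next subsection. We first deduce the theorem.

\begin{proof}[Proof of Theorem~\ref{thm:shadow}]
We may assume $D\ge2$. We may also assume $\sqrt s\ge28$, since otherwise the bound is trivial for small $c$. After an orthogonal projection, $V$ spans $\R^N$. If $\cC$ lies in a hyperplane, the probability is zero, so let $\cC$ be full-dimensional. The set $V^\circ$ contains no line. Hence the subspace $\cL$ defining $\cC$ projects injectively to $\sym_D$, and $N\le D(D+1)/2$.

The set $\cC'=\frac12(\cC+\B)$ is a shadow of size $D+N+1$, and $\frac12\B\subseteq\cC'\subseteq V^\circ$. Its gauge $\gamma(w)=\inf\{\lambda>0:w/\lambda\in\cC'\}$ is $2$-Lipschitz. Apply Lemma~\ref{lem:factor}(2) to $\cC'$. The resulting matrices satisfy
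\[
  \tr P(v)\le D+N+2\le D^3\le e^{3h}.
\]
By Proposition~\ref{prop:positive}, the quantity $\delta(g)=\|(\E_v\mu_g(v)P(v))_-\|_F$ has $\E\delta^2\le1$.

Put $a(g)=\E_v\mu_g(v)$ and $b(g)=\E_v\mu_g(v)\langle g,v\rangle$. For $\lambda>\gamma(g)$ we have $\lambda-\langle g,v\rangle=\lambda\langle Q(g/\lambda),P(v)\rangle$. Multiplying by $\mu_g(v)$ and averaging over $v$ gives
\[
  \lambda a(g)-b(g)\ \ge\ -\delta(g)\,\lambda\tr Q(g/\lambda)\ =\ -\delta(g)\big(\lambda-\langle g,\bar v\rangle\big).
\]
Letting $\lambda$ decrease to $\gamma(g)$, we obtain
\begin{equation}\label{eq:test}
  b\ \le\ \gamma a+\delta\gamma+\delta\,|\langle g,\bar v\rangle| .
\end{equation}

Hermite polynomials of different degrees in $\langle g,v\rangle$ and $\langle g,v'\rangle$ are orthogonal, and $\E_g\He_m(\langle g,v\rangle)\He_m(\langle g,v'\rangle)=m!\langle v,v'\rangle^m$. Together with \eqref{eq:overlap} and $m^m\le e^mm!$, this yields
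\[
  \E b=\sqrt s,\qquad
  \E a^2=\sum_{m=0}^{2h}\frac{s^m}{m!}\E\langle v,v'\rangle^m\le\sum_{m\ge0}(es/\kappa)^m\le2 .
\]
Take expectations in \eqref{eq:test} and use Cauchy--Schwarz. The Gaussian Poincar\'e inequality bounds the variance of $\gamma$ by $4$, so
\[
  \sqrt s\ \le\ 3(\E\gamma^2)^{1/2}+1\ \le\ 3\,\E\gamma+7 .
\]
Thus $\E\gamma\ge\sqrt s/4$, and Gaussian concentration gives $\Prob(\gamma\le\sqrt s/8)\le e^{-s/512}$. Finally, if $\theta g\in\cC$ with $\theta\ge16/\sqrt s$, then $\gamma(g)\le2/\theta\le\sqrt s/8$.
\end{proof}

\subsection{Positivity along a Brownian path}

Let $W_\tau=(W_\tau^1,\dots,W_\tau^N)$ be a standard Brownian motion started at the origin. A scalar martingale whose volatility is bounded by a multiple of its absolute value cannot change sign. We need a matrix version of this fact.

\begin{lemma}\label{lem:gronwall}
Let $\cH(\tau)$ be a symmetric matrix whose entries are polynomials in $(W_\tau,\tau)$. Suppose that $d\cH=\sum_{a=1}^N\cE_a\,dW^a$ with symmetric $\cE_a$, and that $\sum_a\cE_a^2\preceq\eta\cH^2$ for a constant $\eta>0$. Then
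\[
  \E\|\cH(\tau)_-\|_F^2\ \le\ e^{2\eta\tau}\,\|\cH(0)_-\|_F^2 .
\]
\end{lemma}

\begin{proof}
Let $f$ be smooth, zero on $[0,\infty)$, and such that $0\le f''\le2$. Work in an orthonormal eigenbasis of $\cH(\tau)$, with eigenvalues $\lambda_i$. By the Daleckii--Krein formula \cite[Theorem~V.3.3]{Bhatia}, the second derivative of $\tr f$ at $\cH(\tau)$ in a symmetric direction $\cE$ is
\[
  \sum_{i,j}\frac{f'(\lambda_i)-f'(\lambda_j)}{\lambda_i-\lambda_j}\,\cE_{ij}^2 ,
\]
where the quotient means $f''(\lambda_i)$ if $\lambda_i=\lambda_j$. Each quotient is at most $2$, and it vanishes unless $\lambda_i<0$ or $\lambda_j<0$. By It\^o's formula, the drift of $\tr f(\cH)$ is therefore at most
\[
  2\sum_{i:\,\lambda_i<0}\Big(\sum_a\cE_a^2\Big)_{ii}
  \ \le\ 2\eta\sum_{i:\,\lambda_i<0}\lambda_i^2\ =\ 2\eta\|\cH_-\|_F^2 .
\]
All integrands have polynomial growth, so the stochastic integral has mean zero. Let $f$ increase to $\min\{\lambda,0\}^2$. Then $\psi(\tau)=\E\|\cH(\tau)_-\|_F^2$ satisfies $\psi(\tau)\le\psi(0)+2\eta\int_0^\tau\psi$, and Gronwall's inequality finishes the proof.
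\end{proof}

We apply the lemma to a Hankel matrix which has $\E_v\mu_g(v)P(v)$ as its corner block.

\begin{proof}[Proof of Proposition~\ref{prop:positive}]
Define polynomials $H_m(u,\tau)$ by
\[
  \sum_{m\ge0}\lambda^mH_m(u,\tau)=e^{\lambda u-\lambda^2\tau/2}.
\]
Then $H_m(u,\tau)=\tau^{m/2}\He_m(u/\sqrt\tau)/m!$ for $\tau>0$. Moreover $\partial_uH_m=H_{m-1}$ and $H_m(0,0)=0$ for $m\ge1$, and $(\partial_\tau+\frac12\partial_u^2)H_m=0$.

For a word $\alpha=a_1\cdots a_j$ over $\{1,\dots,N\}$, write $|\alpha|=j$ and $v^\alpha=v_{a_1}\cdots v_{a_j}$. Put
\[
  F_\alpha(\tau)\ =\ \E_v\Big[v^\alpha P(v)\sum_{m=0}^{2h-|\alpha|}H_m(\langle v,W_\tau\rangle,\tau)\Big].
\]
This symmetric matrix is zero for $|\alpha|>2h$, and it does not depend on the order of the letters of $\alpha$. Since $|v|=1$, It\^o's formula gives $dF_\alpha=\sum_aF_{\alpha a}\,dW^a$. With $g=W_s/\sqrt s$, the matrix in the proposition is $F_\emptyset(s)$.

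Let $\eta=4e^7h/\kappa$, and form the symmetric block matrices
\[
  \cH=\big(\eta^{-(|\alpha|+|\beta|)/2}F_{\alpha\beta}\big)_{\alpha,\beta},\qquad
  \cE_a=\big(\eta^{-(|\alpha|+|\beta|)/2}F_{\alpha\beta a}\big)_{\alpha,\beta},
\]
indexed by the words of length at most $2h$. Then $d\cH=\sum_a\cE_a\,dW^a$. Let $\cH_\beta$ be the block column of $\cH$ with index $\beta$. The block column of $\cE_a$ with index $\beta$ is $\sqrt\eta\,\cH_{\beta a}$ if $|\beta|<2h$, and zero otherwise. Every nonempty word has the form $\beta a$ in exactly one way. Hence
\[
  \sum_a\cE_a^2\ =\ \sum_a\cE_a\cE_a^T\ =\ \eta\sum_{\beta\ne\emptyset}\cH_\beta\cH_\beta^T\ \preceq\ \eta\cH^2,
\]
and Lemma~\ref{lem:gronwall} applies.

At time zero, $F_\alpha(0)=\E_v v^\alpha P(v)$ for $|\alpha|\le2h$. The principal submatrix of $\cH(0)$ on the words of length at most $h$ is an average of matrices $yy^T\otimes P(v)$ with $y=(\eta^{-|\alpha|/2}v^\alpha)_\alpha$. So it is positive semidefinite, and it stays so when padded with zeros. All other nonzero blocks have $h<|\alpha|+|\beta|\le2h$. For $1\le m\le2h$, the bounds $0\le\langle P(v),P(v')\rangle\le1$ and \eqref{eq:overlap} give
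\[
  \eta^{-m}\sum_{|\alpha|=m}\|F_\alpha(0)\|_F^2
  =\eta^{-m}\,\E\big[\langle v,v'\rangle^m\langle P(v),P(v')\rangle\big]
  \le(2e^7)^{-m}.
\]
A word of length $m$ splits into two words in $m+1\le2^m$ ways. Therefore
\[
  \|\cH(0)_-\|_F^2\ \le\ \sum_{m>h}e^{-7m}\ \le\ e^{-7h}.
\]
Since $2\eta s=h$, Lemma~\ref{lem:gronwall} gives $\E\|\cH(s)_-\|_F^2\le e^{-6h}$. Passing to the principal submatrix $F_\emptyset(s)$ does not increase the distance to the positive semidefinite cone.
\end{proof}

\subsection{Application to tensors and to containment}\label{sec:apply}

\begin{cor}\label{cor:tensor}
Let $r\ge2$ and $N=n_1\cdots n_r$. Let $\cC\subseteq\R^{n_1}\otimes\dots\otimes\R^{n_r}$ be a shadow of size $D\ge2$ which contains $0$ and consists of tensors of spectral norm at most $1$. Then the conclusion of Theorem~\ref{thm:shadow} holds with
\[
  \kappa\ =\ \sqrt N\,(4\log D)^{1-r/2}.
\]
\end{cor}

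\begin{proof}
Let $V$ consist of the tensors $y_1\otimes\dots\otimes y_r$ with $y_i\in\{\pm n_i^{-1/2}\}^{n_i}$. Then $\cC\subseteq V^\circ$. By Khintchine's inequality, $\E|\langle y_i,y_i'\rangle|^m\le(m/n_i)^{m/2}$. Hence $\E|\langle v,v'\rangle|^m\le(m^{r/2}/\sqrt N)^m$. This gives \eqref{eq:overlap} for $h=\lceil\log D\rceil\le2\log D$.
\end{proof}

In the next theorem the inner pencil is arbitrary.

\begin{thm}\label{thm:lower}
Suppose that $\rho\B\subseteq S_A$ with $\rho>0$. Let $\cC$ be a semidefinite criterion of size $D\ge2$ for $A$, and let $B$ be a Gaussian pencil of size $l$. With probability at least $1-2\exp(-cl\sqrt{n/\log D})$,
\[
  \nu_\cC\ \le\ \frac C\rho\Big(\frac{\log D}{n}\Big)^{1/4}.
\]
\end{thm}

\begin{proof}
Map a tuple $(B_1,\dots,B_n)$ to the tensor with entries $\rho(B_p)_{ij}$, where $1\le i\le\lfloor l/2\rfloor<j\le l$. This tensor has $N\asymp nl^2$ entries. If the tuple lies in $\cC$, then $\rho\B\subseteq S_B$, and so $\rho\|\tilde B(x)\|\le1$ for $|x|=1$. Thus the image of $\cC$ satisfies the hypotheses of Corollary~\ref{cor:tensor} with $r=3$ and $\kappa\asymp l\sqrt{n/\log D}$. For a Gaussian pencil, the image of $(\nu B_p)_p$ is $\rho\nu g/\sqrt l$. With the stated probability, every accepted $\nu$ therefore satisfies $\rho\nu/\sqrt l<C/\sqrt\kappa$.
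\end{proof}

\section{Random pencils and the hierarchy for containment}\label{sec:random}

We can now state the main result.

\begin{thm}\label{thm:main}
Let $A$ and $B$ be independent Gaussian pencils in $n$ variables, of sizes $k\ge\max\{3n,\log l\}$ and $l\ge2$. Let $t\ge1$. Let $\cC$ be a semidefinite criterion of size $D\ge2$, which may depend on $A$ but not on $B$. With probability at least $1-Ce^{-c\min\{k,l\}}$,
\begin{enumerate}
\item $\nu^*\asymp\min\{1,\sqrt{l/n}\}$,
\item $\nu_\cp\asymp n^{-1/2}$,
\item $\nu_\mom(t+2)\ge\nu_\sos(t)\gtrsim\min\{\nu^*,(t/n)^{1/4}\}$,
\item $\nu_\cC\lesssim\min\{\nu^*,(\log D/n)^{1/4}\}$.
\end{enumerate}
\end{thm}

The certificates in (3) pass through a ball. We show that order one places $S_A$ in a ball of constant radius, and that order $t$ places a ball of the required radius in $S_B$. Both steps need norm estimates without logarithmic losses.

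\subsection{Norm estimates}

Let $Y$ be a symmetric $b\times b$-matrix whose entries are polynomials of degree at most two in standard Gaussian variables. Suppose that $\E|Y\psi|^2\le K^2\E|\psi|^2$ for all vectors $\psi$ of polynomials of degree at most $2j$. Applying this $j$ times to each constant basis vector gives $\E\tr Y^{2j}\le bK^{2j}$, and so
\begin{equation}\label{eq:tail}
  \Prob(\|Y\|>eK)\ \le\ be^{-2j}.
\end{equation}

To find $K$ we use the Wiener chaos decomposition \cite{Janson}. Write the matrices in \eqref{eq:ginibre} as $G_p=d^{-1/2}(g_{pij})_{i,j}$. Multiplication by $g_{pij}$ is $\partial_{pij}+\partial_{pij}^*$, where the adjoint is taken in Gaussian $L^2$. We have $\partial_\iota\partial_{\iota'}^*=\delta_{\iota\iota'}+\partial_{\iota'}^*\partial_\iota$ for index triples $\iota,\iota'$. The $m$-th chaos is the symmetric part of $(\R^n\otimes\R^d\otimes\R^d)^{\otimes m}$. On it, $\partial_\iota^*\partial_{\iota'}$ acts as $\sum_{u=1}^mE_{\iota\iota'}^{(u)}$, where the superscript names the tensor factor.

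On $\R^d\otimes(\R^d)^{\otimes m}$, the operators $\Omega_u=\sum_{i,j}E_{ij}\otimes E_{ij}^{(u)}$ satisfy
\begin{equation}\label{eq:omega}
  \Omega_u\succeq0,\qquad\Big\|\sum_{u=1}^m\Omega_u\Big\|\le d+m .
\end{equation}
Indeed, $\Omega_u=U_uU_u^T$, where $U_u$ inserts $\sum_ie_i\otimes e_i$ into the factors $0$ and $u$. The block matrix $(U_u^TU_{u'})$ has diagonal blocks $dI$, and its other blocks are permutations of tensor factors.

Define the operator matrices $L_p=d^{-1/2}(\partial^*_{pij})_{i,j}$ and $M_p=d^{-1/2}(\partial^*_{pji})_{i,j}$. Then
\[
  G_p=L_p+M_p^*,\qquad G_p^T=M_p+L_p^* .
\]
On each chaos, both $\sum_pL_pL_p^*$ and $\sum_pM_pM_p^*$ have the form $d^{-1}\sum_u\Omega_u$. As operators from degree at most $m-1$ to degree at most $m$, the block rows therefore satisfy
\begin{equation}\label{eq:row}
  \|[L_1\cdots L_n]\|^2\le1+m/d,\qquad\|[M_1\cdots M_n]\|^2\le1+m/d .
\end{equation}

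The first consequence is a real version of an estimate from \cite{HT}.

\begin{lemma}\label{lem:tensorbound}
Let $A$ be a Gaussian pencil of size $d$, and let $X_1,\dots,X_n\in\sym_b$ be fixed, with $\log b\le d$. With probability at least $1-e^{-d}$,
\[
  \Big\|\sum_pA_p\otimes X_p\Big\|\ \lesssim\ \Big\|\sum_pX_p^2\Big\|^{1/2}.
\]
\end{lemma}

\begin{proof}
Multiplication by $Y=\sum_pZ_p\otimes X_p$ is $T+T^*$ with $T=\sum_p(L_p+M_p)\otimes X_p$. Write $T$ as a block row times the block column $(X_p)_p$. Now \eqref{eq:row} and \eqref{eq:tail} with $j=2d$ give the bound for $Y$. Deleting the diagonal blocks at most doubles the norm.
\end{proof}

For the second consequence, let $\cT$ be the space of symmetric tensors in $(\R^n)^{\otimes t}$. Let $J_{pq}$ be the restriction of $\sum_{a=1}^tE_{pq}^{(a)}$ to $\cT$.

\begin{lemma}\label{lem:spectral}
Let $1\le t\le n$. With probability at least $1-e^{-d}$, the symmetric matrix $Y=\sum_{p,q}G_q^TG_p\otimes J_{pq}$ on $\R^d\otimes\cT$ satisfies $\|Y\|\lesssim\sqrt{nt}+nt/d$.
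\end{lemma}

\begin{proof}
We bound multiplication by $Y$ on polynomials of degree at most $m-2$, using the expansion
\[
  G_q^TG_p=M_qL_p+L_q^*M_p^*+M_qM_p^*+L_q^*L_p .
\]
We have $\sum_{p,q}J_{pq}^TJ_{pq}=t(n+t-1)I$. Two applications of \eqref{eq:row} show that the first term contributes at most $(1+m/d)\sqrt{t(n+t)}$. The contribution of the second term is the adjoint of that of the first.

The third term contributes the row $[M_1\cdots M_n]$, times $\sum_{p,q}E_{qp}\otimes J_{pq}$, times the adjoint row. The middle factor is a sum of $t$ transpositions of tensor factors. So this contribution is at most $(1+m/d)t$.

The $(j,j')$-entry of $L_q^*L_p$ is $\delta_{pq}\delta_{jj'}+d^{-1}\sum_i\partial^*_{pij'}\partial_{qij}$. On each chaos, the fourth term therefore contributes
\[
  tI+\frac1d\sum_{a=1}^t\sum_u\Pi_u\Omega_{a,u}.
\]
Here $\Pi_u$ exchanges the outer $\R^d$ with the last $\R^d$ in the $u$-th factor of the chaos. The operator $\Omega_{a,u}=\sum_{p,q}E_{pq}^{(a)}\otimes E_{pq}^{(u)}$ acts on two copies of $\R^n$. The two operators act on different factors, so $\pm\Pi_u\Omega_{a,u}\preceq\Omega_{a,u}$. By \eqref{eq:omega} in dimension $n$, this contribution is at most $t+t(n+m)/d$.

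Finally, $\log\dim\cT\le t\log(2en/t)\lesssim\sqrt{nt}$. We can thus use \eqref{eq:tail} with an exponent $2j=m-2\lesssim d+\sqrt{nt}$. Since $t\le n$, all four contributions are then $O(\sqrt{nt}+nt/d)$.
\end{proof}

\subsection{Certificates for the inner pencil}

\begin{lemma}\label{lem:cp}
Let $A$ be a Gaussian pencil of size $d\ge n$. Let $X_1,\dots,X_n\in\sym_b$ be fixed, with $\log b\le d$ and $\|\sum_pX_p^2\|\le c$. With probability at least $1-Ce^{-cd}$, we have $I_b+\sum_px_pX_p\in\cQ_0(A)$.
\end{lemma}

\begin{proof}
With $\Gamma$ from Lemma~\ref{lem:gauss}, put $X_q'=\sum_p(\Gamma^{-1})_{qp}X_p$ and
\[
  K=\frac1dI+\frac1{d-1}\sum_qA_q\otimes X_q' .
\]
Since the $A_q$ have trace zero, the $b\times b$-blocks of $K$ satisfy
\[
  \sum_{i,j}A(x)_{ij}K_{ij}=I_b+\sum_px_pX_p .
\]
If $K\succeq0$, a decomposition of $K$ into rank one matrices writes the left side as $\sum_iU_i^TA(x)U_i$ with constant $U_i$. It thus suffices to show $\|\sum_qA_q\otimes X_q'\|\le1/2$. This norm is at most
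\[
  \Big\|\sum_qA_q\otimes X_q\Big\|
  +\Big\|\sum_qA_q^2\Big\|^{1/2}\,\|\Gamma^{-1}-I\|\,\Big\|\sum_pX_p^2\Big\|^{1/2}.
\]
By Lemmas~\ref{lem:tensorbound} and~\ref{lem:gauss}, both terms are $O(\|\sum_pX_p^2\|^{1/2})$.
\end{proof}

\begin{prop}\label{prop:radius}
There is an absolute constant $\alpha\ge1$ such that a Gaussian pencil $A$ of size $k\ge3n$ satisfies $\alpha^2-|x|^2\in\cQ_1(A)$ with probability at least $1-Ce^{-ck}$.
\end{prop}

\begin{proof}
Every estimate below holds with the stated probability. Choose three disjoint index sets of size $d=\lfloor k/3\rfloor\ge n$. Denote the corresponding blocks of $A(x)$ by $A^{ij}(x)$, and put $R(x)=A^{21}(x)=\sum_qx_qR_q$. Lemma~\ref{lem:gauss} and (G1) give, for all $x$,
\[
  \|R(x)\|\lesssim|x|,\qquad\|R(x)\|_F^2\gtrsim d|x|^2 .
\]
Let $U(x)$ be the $k\times d$-matrix with blocks $\alpha I_d$ and $-R(x)$ in the first two index sets, and zeros elsewhere. Since $\tr A^{11}(x)=d$,
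\begin{equation}\label{eq:cubic}
  \tr U^TAU=\alpha^2d-(2\alpha-1)\|R(x)\|_F^2+\sum_px_p\,x^TN_px ,
\end{equation}
where $N_p\in\sym_n$ has entries $\tr(R_q^TA^{22}_pR_{q'})$. This polynomial lies in $\cQ_1(A)$.

We use the third block to cancel the cubic term. Condition on $R$. For unit vectors $x,x'$, the variable $x^TN_px'$ is centered Gaussian with variance at most $\frac2k\|R(x')R(x)^T\|_F^2\lesssim1$. By (G2), $\|N_p\|\lesssim\sqrt d$ for all $p$, and hence $\|\sum_pN_p^2\|\lesssim d^2$. The block $A^{33}$ is independent of the $N_p$, and it is a Gaussian pencil of size $d$ in the variables $\sqrt{d/k}\,x$. Lemma~\ref{lem:cp} gives $\beta dI_n-\sum_px_pN_p\in\cQ_0(A)$ for an absolute constant $\beta$. Multiply by $x$ on both sides and add \eqref{eq:cubic}:
\[
  \alpha^2d-(2\alpha-1)\|R(x)\|_F^2+\beta d|x|^2\ \in\ \cQ_1(A).
\]
For large $\alpha$, the quadratic form $(2\alpha-1)\|R(x)\|_F^2-(\beta+1)d|x|^2$ is a sum of squares. Adding it and dividing by $d$ proves the claim.
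\end{proof}

\subsection{The certified scales}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
To (1): Lemma~\ref{lem:gauss} and Proposition~\ref{prop:radius} give $c\B\subseteq S_A\subseteq\alpha\B$. A ball $\rho\B$ lies in $S_B$ if and only if $\rho\max_{|x|=1}\|\tilde B(x)\|\le1$. Now apply Lemma~\ref{lem:gauss} to $B$.

\smallskip
To (2): Condition on a pencil $B$ satisfying Lemma~\ref{lem:gauss}(2). Lemma~\ref{lem:cp} with $X_p=cB_p/\sqrt n$ gives $\nu_\cp\gtrsim n^{-1/2}$. For the same $X_p$ and small $c$, Lemma~\ref{lem:tensorbound} gives $I-\sum_pA_p\otimes X_p\succeq0$. Suppose that $B(\nu x)\in\cQ_0(A)$. The certificate is an identity of linear pencils, so we may substitute $-X_p$ for $x_p$. This yields $I-\nu\sum_pB_p\otimes X_p\succeq0$. Evaluating at $\sum_ie_i\otimes e_i$ gives
\[
  l\ \ge\ \nu\sum_p\tr(B_pX_p)\ \gtrsim\ \nu l\sqrt n .
\]

\smallskip
To (3): The first inequality is \eqref{eq:compare}. By monotonicity and (1), we may assume $t\le n$. Represent $B$ as in \eqref{eq:ginibre}, and add a variable $x_0$ and an independent matrix $G_0$. Put $\hat x=(x_0,x)$ and $G=\sum_{p=0}^nx_pG_p$. Lemma~\ref{lem:spectral} in $n+1$ variables gives $Y\preceq t\sigma I$ with $\sigma=C(\sqrt{n/t}+n/l)$. Modulo $|\hat x|^2-1$,
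\[
  \sigma I-G^TG\ \equiv\ (I\otimes\hat x^{\otimes t})^T(\sigma I-Y/t)(I\otimes\hat x^{\otimes t}).
\]
Add $(\sqrt\sigma I\pm G)^T(\sqrt\sigma I\pm G)$ and divide by $\sqrt\sigma$. For either sign we obtain
\[
  2\sqrt\sigma I\pm(G+G^T)\equiv U^TU,\qquad\deg U\le t .
\]
The quotient ring is a free $\R[x]$-module with basis $1,x_0$. Write $U\equiv U'(x)+x_0U''(x)$ with $\deg U'\le t$ and $\deg U''\le t-1$. Comparing the coefficients of $1$ gives, for $Z(x)=\sum_{p=1}^nx_pZ_p$,
\[
  2\sqrt\sigma I\pm Z(x)\ =\ U'^TU'+(1-|x|^2)\,U''^TU'' .
\]
Replace $x$ by $x/\alpha$ and insert the certificate of Proposition~\ref{prop:radius}. This shows that $2\alpha\sqrt\sigma I\pm Z(x)\in\cQ_t(A)$. The set $\cQ_t(A)$ is closed under taking diagonal parts, and $\sqrt2\tilde B=Z-\diag Z$. Hence $4\alpha\sqrt\sigma I+\sqrt2\tilde B(x)\in\cQ_t(A)$, and
\[
  \nu_\sos(t)\ \gtrsim\ \sigma^{-1/2}\ \gtrsim\ \min\{(t/n)^{1/4},\sqrt{l/n}\}.
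\]
By (1), this is the claim.

\smallskip
To (4): We always have $\nu_\cC\le\nu^*$. Together with (1), this settles the case $\log D>n$. Otherwise condition on $A$ and apply Theorem~\ref{thm:lower} with $\rho=c$.
\end{proof}

\begin{cor}\label{cor:square}
Let $A$ and $B$ be independent Gaussian pencils of size $3n$, and let $1\le t\le n$. With probability at least $1-Ce^{-cn}$, we have $\nu^*\asymp1$ and
\[
  \Big(\frac tn\Big)^{1/4}\ \lesssim\ \nu_\sos(t)\ \le\ \nu_\mom(t+2)\ \lesssim\ \Big(\frac tn\log\frac{2n}t\Big)^{1/4}.
\]
Fix a sufficiently small $\varepsilon>0$, and require the scale $\varepsilon\nu^*$ to be reached with probability at least $1/2$. The least order at which either hierarchy does this is $\Theta(n)$. The least size of any semidefinite criterion which does this is $2^{\Theta(n)}$.
\end{cor}

\begin{proof}
By Subsection~\ref{sec:criteria}, both relaxations have a size $D$ with $\log D\lesssim t\log(2n/t)$. The inequalities follow from Theorem~\ref{thm:main}. For the last two claims, part (3) with $t=n$ gives the upper bounds, and part (4) gives the lower bounds.
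\end{proof}

\begin{rem}
a) On these instances neither hierarchy beats the other by more than a factor $O(\log^{1/4}(2n/t))$, once the orders are shifted as in \eqref{eq:compare}. We do not know whether this factor can be removed for $t=o(n)$.

b) Theorem~\ref{thm:main}(4) concerns programs in which $B$ enters affinely. It is not a lower bound on the running time of arbitrary algorithms.
\end{rem}

\section{Further consequences}\label{sec:further}

\subsection{Positive maps}

The hierarchies of \cite{KTT} also test positivity of linear maps between matrix spaces. In the complex setting, Fawzi \cite{Fawzi} showed that there is no exact semidefinite description outside the smallest dimensions. Lower bounds for approximating the dual set of separable states in trace distance appear in \cite{GHR,HNW}. We consider approximation by scaling towards the map $\Phi_0(Y)=\tr(Y)I$.

\begin{cor}\label{cor:maps}
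Let $\cC$ be a shadow of size $D\ge2$ consisting of positive maps $\sym_{2d}\to\sym_{2d}$, and let $0<\varepsilon\le1$. Suppose that $(1-\varepsilon)\Phi_0+\varepsilon\Phi\in\cC$ for every positive map $\Phi$ with $\Phi(I)=\Phi_0(I)$. Then $D\ge\exp(c\varepsilon^2d)$.
\end{cor}

\begin{proof}
View $T\in(\R^d)^{\otimes4}$ as a linear map on $d\times d$-matrices. Let $Y_{12}$ be the upper right block of $Y\in\sym_{2d}$, and put
\[
  \Phi_T(Y)=\tr(Y)I+2\begin{bmatrix}0&T(Y_{12})\\T(Y_{12})^T&0\end{bmatrix}.
\]
Then $\Phi_T(I)=\Phi_0(I)$. For unit vectors $y=(y_1,y_2)$ and $z=(z_1,z_2)$ we have $z^T\Phi_T(yy^T)z=1+4z_1^TT(y_1y_2^T)z_2$. So $\Phi_T$ is positive if and only if the tensor $T$ has spectral norm at most $1$. The shadow $\{T:\Phi_T\in\cC\}$ thus lies between the spectral norm balls of radii $\varepsilon$ and $1$. By (G2) it contains $c\varepsilon g/\sqrt d$ with probability more than $1/2$.

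Apply Corollary~\ref{cor:tensor} with $\kappa=d^2/(4\log D)$. It follows that $\kappa\lesssim1$ or $\varepsilon/\sqrt d\lesssim1/\sqrt\kappa$. In both cases $\kappa\lesssim d/\varepsilon^2$.
\end{proof}

\subsection{The correlation polytope}

Let $\mathrm{COR}_n=\conv\{xx^T:x\in\{0,1\}^n\}$. It has $2^n$ vertices, so the following bound is optimal up to the value of $c$.

\begin{cor}\label{cor:cor}
For large $n$, every description of $\mathrm{COR}_n$ as a shadow has size at least $e^{cn}$.
\end{cor}

\begin{proof}
Fix a large integer $b$, and put $r=\lfloor n/(2b)\rfloor$. Let $y\in\R^{rb}$ range over the vectors which have exactly one nonzero entry, equal to $\pm r^{-1/2}$, in each of $r$ blocks of length $b$. Let $V$ be the set of the matrices $yy^T$. Requiring exactly one $1$ in each of $r$ disjoint groups of $2b$ coordinates defines a face of $\mathrm{COR}_n$, and $\conv V$ is a linear image of this face. If $\mathrm{COR}_n$ has size $D$, then $V^\circ$ has size $D+1$ by Lemma~\ref{lem:factor}.

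We have $\langle v,v'\rangle=(\xi/r)^2$, where $\xi$ is a sum of $r$ independent symmetric variables in $\{0,\pm1\}$, each nonzero with probability $1/b$. For $0<\lambda\le1$ this gives $\E e^{\lambda|\xi|}\le2e^{r\lambda^2/b}$. For $m\le r/b$, choose $\lambda^2=mb/r$ to obtain
\[
  \E\xi^{2m}\ \le\ \Big(\frac{2m}{e\lambda}\Big)^{2m}\E e^{\lambda|\xi|}\ \le\ \Big(\frac{3mr}b\Big)^m .
\]
So \eqref{eq:overlap} holds with $\kappa=rb/3$ and $h=\lfloor r/(2b)\rfloor$.

Let $C$ be the constant of Theorem~\ref{thm:shadow}. By a union bound, $Cg/\sqrt\kappa$ lies outside $V^\circ$ with probability at most $(2b)^re^{-\kappa/(2C^2)}$. For a sufficiently large fixed $b$, this tends to zero as $r\to\infty$. Theorem~\ref{thm:shadow} therefore forces $D+1>e^h$ for large $r$.
\end{proof}

\end{document}
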